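\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fl}{\mathcal{F}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ric}{Ric}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title[Concentration of maps into Euclidean buildings]
{Optimal scales for exponential and Gaussian concentration of $1$-Lipschitz maps into Euclidean buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By results of Gromov and Funano, $1$-Lipschitz maps into an $m$-dimensional Hadamard manifold concentrate at the scale $\sqrt m$, whether the source has a spectral gap, Gaussian concentration, or positive Ricci curvature. We determine the three scales, up to constant factors, for every thick, irreducible, locally finite Euclidean building of dimension $m$. They are $m^{3/2}$, $m\sqrt{\min\{m,\log q\}}$ and $\sqrt m$, where $q+1$ is the largest number of chambers on a panel. One closed Riemannian manifold gives the first two lower bounds.
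\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

This paper asks how far the concentration theorems for maps into Hadamard manifolds extend to singular targets. Let $X=(X,d_X,\mu_X)$ be an \emph{mm-space}, that is, a complete separable metric space carrying a Borel probability measure. Its \emph{concentration function} is
\[
\alpha_X(r):=\sup\{\mu_X(X\setminus A_r)\mid \mu_X(A)\geq 1/2\},
\]
where $A_r$ is the open $r$-neighbourhood of the Borel set $A$. The condition
\begin{equation}\label{conc}
\alpha_X(r)\leq C_Xe^{-c_Xr^p}\qquad(r>0)
\end{equation}
is called \emph{exponential concentration} if $p=1$ and \emph{Gaussian concentration} if $p=2$. Closed Riemannian manifolds $M$ are taken to be connected and carry the normalized volume $\mu_M$. They satisfy
\begin{equation}\label{GM}
\alpha_M(r)\leq e^{-\sqrt{\lambda_1(M)}\,r/3},\qquad\text{and}\qquad
\alpha_M(r)\leq e^{-\kappa r^2/2}\ \text{ if }\ric_M\geq\kappa>0
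\end{equation}
(\cite{GM}, \cite[Theorems 2.4 and 3.1]{Led}). For a map $f$ from $X$ to a complete CAT(0) space $N$ with finite second moment, let $\E(f)$ be the center of mass of $f_*\mu_X$, and put
\[
\rad(f):=\Big(\int_X d_N(f(x),\E(f))^2\,d\mu_X(x)\Big)^{1/2}.
\]

Suppose that $N$ is an $m$-dimensional Hadamard manifold and that $f$ is $1$-Lipschitz. Gromov \cite[Section $3\frac12.41$]{Gro} proved that $\rad(f)\leq\sqrt{m/\lambda_1(M)}$ when $X=M$. Funano \cite{Fun} proved that, under (\ref{conc}) with $p=1$ or $p=2$, the function $d_N(f,\E(f))$ has an exponential or Gaussian tail at the scale $\sqrt m\,c_X^{-1/p}$. For $p=2$ see also Ledoux and Oleszkiewicz \cite{LO}. Thus a spectral gap, Gaussian concentration and positive Ricci curvature all give the same factor $\sqrt m$.

These statements make sense for any CAT(0) target of dimension $m$. Kondo's cones over expanders \cite{Kon} show that some regularity is needed. Euclidean buildings, the non-Archimedean counterparts of symmetric spaces, are known to be regular enough. Funano \cite{Tree} treated trees. Naor and Silberman \cite{NS}, using \cite{LS}, and Izeki, Kondo and Nayatani \cite{IKN} proved Poincar\'e inequalities for maps into buildings, with constants depending on the building or on its dimension. The author knows of no published example in which a building does worse than $\sqrt m$ by an unbounded factor. We show that every building of large dimension does, and by how much.

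From now on a \emph{building} $N$ is a thick, irreducible, locally finite Euclidean building with its CAT(0) metric. Let $q_N+1$ be the supremum of the number of chambers containing a panel. For the Bruhat--Tits building of $SL_{m+1}$ over a non-Archimedean local field, the dimension is $m$ and $q_N$ is the order of the residue field. We put
\[
G(N):=m\sqrt{\min\{m,\log q_N\}},\qquad m=\dim N.
\]
The letters $c,C$ denote positive universal constants, which may change from line to line. The main result is the following example.

\begin{thm}\label{main}
For every $m$-dimensional building $N$ there are a closed Riemannian manifold $M$, a $1$-Lipschitz map $f:M\to N$ and a number $R>0$ such that
\begin{equation}\label{spread}
\mu_M(\{x\in M\mid d_N(f(x),y)\geq R\})\geq 1/2\qquad\text{for every }y\in N,
\end{equation}
and such that both $(1)$ and $(2)$ hold.
\begin{enumerate}
\item $\lambda_1(M)\geq c\,m^3/R^2$.
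\item $\alpha_M(r)\leq\exp(-c\,G(N)^2r^2/R^2)$ for every $r>0$.
\end{enumerate}
\end{thm}

The next theorem shows that the example is extremal in both respects.

\begin{thm}\label{upper}
Let $N$ be an $m$-dimensional building and $f:X\to N$ a $1$-Lipschitz map from an mm-space.
\begin{enumerate}
\item If $X$ satisfies $(\ref{conc})$ with $p=1$, then $\rad(f)\leq K\,m^{3/2}/c_X$.
\item If $X$ satisfies $(\ref{conc})$ with $p=2$, then $\rad(f)\leq K\,G(N)/\sqrt{c_X}$.
\item If $X$ is a closed Riemannian manifold with $\ric_X\geq\kappa>0$, then $\rad(f)\leq\frac{\pi}{2}\sqrt{m/\kappa}$.
\end{enumerate}
Here $K$ depends only on $C_X$. In each case, for every $r>0$,
\begin{equation}\label{tail}
\mu_X(\{x\in X\mid d_N(f(x),\E(f))\geq\sqrt2\rad(f)+r\})\leq\alpha_X(r).
\end{equation}
\end{thm}

The three hypotheses therefore give three different answers. We write $\asymp$ for equality up to universal factors.

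\begin{cor}\label{three}
Let $N$ be an $m$-dimensional building. With suprema taken over $1$-Lipschitz maps $f:M\to N$ from closed Riemannian manifolds, we have
\begin{align*}
\sup\big\{\sqrt{\lambda}\,\rad(f)\mid \lambda_1(M)\geq\lambda>0\big\}&\asymp m^{3/2},\\
\sup\big\{\sqrt{\lambda}\,\rad(f)\mid \lambda>0,\ \alpha_M(r)\leq e^{-\lambda r^2}\text{ for all }r>0\big\}&\asymp m\sqrt{\min\{m,\log q_N\}},\\
\sup\big\{\sqrt{\lambda}\,\rad(f)\mid \ric_M\geq\lambda>0\big\}&\asymp m^{1/2}.
\end{align*}
\end{cor}

For the building of $SL_{m+1}(\mathbb{Q}_2)$ the three scales are $m^{3/2}$, $m$ and $m^{1/2}$. For this building and $1\leq p\leq2$, the optimal scale under (\ref{conc}) is $m^{1/2+1/p}$ (Corollary \ref{allp}).

Let us describe the example. The building contains small copies of the cone of real filtrations of $\Fq^m$ for a suitable $q$. We take a random complete flag and give its $i$-th step a random weight in $[i-\frac12,i+\frac12]$. Two independent samples are typically about $m^{3/2}$ apart. However, two consecutive weights coincide with probability bounded below, and the subspace between them can then be changed at no cost. This gives a spectral gap independent of $m$ and $q$. The sharp Gaussian estimate takes more work. We cut the flag into blocks in two interlaced ways, choosing the block length according to the measure of the sets to be joined, and estimate distances inside the blocks.

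\section{Preliminaries}

\subsection{Concentration and distances between sets}

We will estimate $\alpha_X$ through the following standard lemma.

\begin{lem}\label{sets}
Let $X$ be an mm-space.
\begin{enumerate}
\item If $\alpha_X(r)<\varepsilon$, then any two Borel sets of measure at least $\varepsilon$ are at distance at most $2r$.
\item Suppose that, for every $H\geq1$, any two closed sets of measure at least $e^{-H}$ are at distance at most $s\sqrt H$. Then $\alpha_X(r)\leq e^{-r^2/(2s^2)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $\mu_X(A)\geq\varepsilon$, then $\mu_X(A_r)>1/2$, because $A$ misses the $r$-neighbourhood of $X\setminus A_r$. Two such neighbourhoods intersect.

(2) Let $A$ be closed with $\mu_X(A)\geq1/2$, and suppose that $\mu_X(X\setminus A_r)=e^{-H}>0$. If $H\geq1$, then $r\leq s\sqrt H$. If $H<1$, then $r\leq s$, and $e^{-H}\leq1/2\leq e^{-r^2/(2s^2)}$.
\end{proof}

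The next statement is a form of Talagrand's inequality for the exponential measure. It follows at once from Maurey's property $(\tau)$ for that measure.

\begin{lem}[{\cite{Mau}}]\label{maurey}
Let $\nu$ be the product of $n$ copies of $e^{-t}dt$ on $[0,\infty)$. For non-empty Borel sets $A,B\subset[0,\infty)^n$,
\[
\nu(A)\nu(B)\leq\exp\Big(-c\inf_{\xi\in A,\ \xi'\in B}\ \sum_{k=1}^n\min\{1,(\xi_k-\xi_k')^2\}\Big).
\]
\end{lem}

\subsection{Buildings and flags}

Our references are \cite{AB,BH}. If $o$ is an interior point of an $(m-k)$-simplex of $N$, the tangent cone $T_oN$ is $\R^{m-k}\times C(\Delta)$. Here $\Delta$ is the link of the simplex, a finite thick spherical building of rank $k$, and $C(\Delta)$ is the Euclidean cone over it. A small ball around $o$ is isometric to a ball around the apex of $T_oN$.

Let $\Fl$ be the set of complete flags $V=(V_0\subset V_1\subset\dots\subset V_m)$ in $\Fq^m$, with the uniform probability measure. Two flags are \emph{$i$-adjacent} if they differ exactly in $V_i$. The resulting graph distance is the \emph{gallery distance} $\ell$. For $V,V'\in\Fl$ there are a basis $e_1,\dots,e_m$ and a unique permutation $w$ with
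\begin{equation}\label{basis}
V_i=\langle e_k\mid k\leq i\rangle,\qquad V'_i=\langle e_k\mid w(k)\leq i\rangle.
\end{equation}
The distance $\ell(V,V')$ is the number of inversions of $w$.

For $V\in\Fl$ and real numbers $a_1\leq\dots\leq a_m$, let $[V,a]$ be the function on $\Fq^m\setminus\{0\}$ equal to $a_i$ on $V_i\setminus V_{i-1}$. It does not depend on $V_i$ when $a_i=a_{i+1}$. Let $T=T(\Fq^m)$ be the set of these functions, with the metric
\begin{equation}\label{dT}
d_T([V,a],[V',a'])^2=\sum_{k=1}^m(a_k-a'_{w(k)})^2 .
\end{equation}
This is the usual description of the product of $\R$ with the cone over the flag complex of $\Fq^m$.

\begin{lem}\label{embed}
If $m=\dim N\geq9$, there is a prime power $q\geq\sqrt{q_N}$ such that every bounded subset of $T(\Fq^m)$, rescaled by a small enough factor, embeds isometrically in $N$.
\end{lem}

\begin{proof}
The type of $N$ is $\tilde A_m$, $\tilde B_m$, $\tilde C_m$ or $\tilde D_m$. Each of these diagrams contains $A_{m-1}$, and the two remaining nodes are joined to it by bonds labelled $3$ or $4$. Hence some edge of $N$ has a link of type $A_{m-1}$. By the theorems of Veblen--Young and Wedderburn, this link is the flag complex of $\Fq^m$ for some $q$. The tangent cone at the midpoint of the edge is then $T(\Fq^m)$.

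In a thick generalized polygon the size of a panel depends only on its type, so the same holds in $N$. The two parameters of a projective plane are equal. Each parameter of a finite thick generalized quadrangle is at most the square of the other, by Higman's inequality \cite[1.2.3]{PT}. Therefore $q_N\leq q^2$.
\end{proof}

\subsection{Correlations in a random flag}

The following computation is classical.

\begin{lem}\label{angle}
Let $V$ be a uniform complete flag in $\Fq^d$, and let $a\leq b$. Conditional expectation from mean zero functions of $V_b$ to functions of $V_a$ has $L^2$-norm at most $q^{-(b-a)/2}$. For $(a,b,d)=(1,2,3)$ the norm is $\sqrt q/(q+1)$.
\end{lem}

\begin{proof}
By the Markov property we may take $b=a+1$. Put $[k]:=(q^k-1)/(q-1)$. Let $D_a$ be the inclusion matrix whose rows are the $a$-spaces and whose columns are the $(a+1)$-spaces. Two distinct $a$-spaces span an $(a+1)$-space exactly when they meet in an $(a-1)$-space. Hence
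\[
D_aD_a^{t}=D_{a-1}^{t}D_{a-1}+([d-a]-[a])I\qquad(1\leq a<d).
\]
The norm $s_a$ of $D_aD_a^t$ on mean zero functions thus satisfies $s_0=0$ and $s_a=s_{a-1}+[d-a]-[a]$. By induction, $s_a=q[a][d-a-1]$. The square of the norm in question is $s_a/([a+1][d-a])\leq1/q$.
\end{proof}

Let $P_i$ be conditional expectation on $\Fl$ given all the subspaces except $V_i$, and put $Q_i:=I-P_i$. The next lemma is an instance of the angle method of \cite{FNW,DJ,Kas}.

\begin{lem}\label{gap}
Every $F:\Fl\to\R$ satisfies $\Var F\leq18\sum_{i=1}^{m-1}\E(Q_iF)^2$.
\end{lem}

\begin{proof}
Put $\gamma:=\sqrt q/(q+1)\leq\sqrt2/3$. By Lemma \ref{angle}, $P_i+P_{i+1}\leq1+\gamma$ on the orthogonal complement of the vectors fixed by both projections. So the non-zero eigenvalues of $Q_i+Q_{i+1}$ are at least $1-\gamma$, which gives
\[
Q_iQ_{i+1}+Q_{i+1}Q_i\geq-\gamma(Q_i+Q_{i+1}).
\]
For $|i-j|\geq2$ the projections $Q_i,Q_j$ commute, so $Q_iQ_j\geq0$. Thus $Q:=\sum_iQ_i$ satisfies $Q^2\geq(1-2\gamma)Q\geq Q/18$. The kernel of $Q$ consists of the constants, since $\Fl$ is connected.
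\end{proof}

\begin{lem}\label{interlace}
Let $j\geq1$. If $A\subset\Fl$ is determined by $V_j,V_{3j},V_{5j},\dots$ and $B\subset\Fl$ is determined by $V_{2j},V_{4j},\dots$, then
\[
|\Prob(A\cap B)-\Prob(A)\Prob(B)|\leq mq^{-j/2}.
\]
\end{lem}

\begin{proof}
We may assume $j<m$. Put $n:=\lceil m/j\rceil-1$ and work with functions of $W_k:=V_{kj}$, $1\leq k\leq n$. Set $W_{n+1}:=\Fq^m$. Let $\Pi_k$ be the conditional expectation that averages over $W_k$, and $E_k$ the one that averages over $W_1,\dots,W_k$. Lemma \ref{angle}, applied inside $W_{k+2}$, gives
\[
\|\Pi_{k+1}E_k-E_{k+1}\|=\|E_k\Pi_{k+1}-E_{k+1}\|\leq q^{-j/2}.
\]
Start from $\Pi_1=E_1$, and multiply by $\Pi_2$ on the right, by $\Pi_3$ on the left, and so on. The resulting operator $\Pi=(\cdots\Pi_3\Pi_1)(\Pi_2\Pi_4\cdots)$ satisfies $\|\Pi-E_n\|\leq nq^{-j/2}$. The even projections fix $1_A$ and the odd ones fix $1_B$. Hence $\langle1_B,\Pi1_A\rangle=\Prob(A\cap B)$, while $\langle 1_B,E_n1_A\rangle=\Prob(A)\Prob(B)$.
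\end{proof}

\section{Proof of the main theorem}

\subsection{The model space}

Fix $m\geq9$ and a prime power $q$. Let $\T:=\R/6\mathbb{Z}$, and write $|t|\in[0,3]$ for the distance from $t\in\T$ to $0$. Define
\[
\psi(t):=\begin{cases}1/2&|t|\leq1,\\ 3/2-|t|&1\leq|t|\leq2,\\ -1/2&|t|\geq2.\end{cases}
\]
Let $Y:=\Fl\times\T^m$, with the uniform probability measure $\mu_Y$, and define $f_0:Y\to T$ by
\[
f_0(V,\theta):=[V,a],\qquad a_i:=i+\psi(\theta_i).
\]
Let $\rho_i(\theta)$ be the distance from $(\theta_i,\theta_{i+1})$ to $(0,3)$ in the flat torus $\T^2$. If $\rho_i(\theta)\leq1$, then $a_i=a_{i+1}$.

We define a pseudometric $d_Y$ on $Y$ as the infimum of the lengths of chains of two kinds of moves. One may move inside a sheet $\{V\}\times\T^m$, with the flat length. One may also jump from $(V,\theta)$ to $(V',\theta)$, with length zero, if $V,V'$ are $i$-adjacent and $\rho_i(\theta)\leq1$. The map $f_0$ is $1$-Lipschitz on each sheet and is unchanged by jumps. It is therefore $1$-Lipschitz for $d_Y$.

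\begin{lem}\label{far}
Put $k:=\lfloor m/4\rfloor$. For each $y\in Y$, the set of $y'\in Y$ with $d_T(f_0(y),f_0(y'))<k^{3/2}$ has measure at most $1/4$.
\end{lem}

\begin{proof}
Let $V,V'$ be the flags of $y,y'$. If $V_k\cap V'_{2k}=0$, then $w(i)\geq2k+1$ for $i\leq k$ in (\ref{basis}). The first $k$ terms of (\ref{dT}) are then each at least $k^2$. The space $V_k$ has fewer than $q^k$ lines, and each lies in $V'_{2k}$ with probability at most $q^{2k-m}$. So $V_k\cap V'_{2k}\neq0$ has probability at most $q^{-k}\leq1/4$.
\end{proof}

Put $U_i:=\{\theta\in\T^m\mid\rho_i(\theta)\leq1/2\}$. This set has measure $\pi/144$.

\begin{lem}\label{poincare}
If $F:Y\to\R$ is Lipschitz on each sheet, then
\[
\Var F\leq C\,\E|\nabla_\theta F|^2+C\sum_{i=1}^{m-1}\E\big[1_{U_i}(Q_iF)^2\big].
\]
\end{lem}

\begin{proof}
Let $\bar F(V)$ and $F_i(V)$ be the means of $F(V,\cdot)$ over $\T^m$ and over $U_i$. Every torus $\T^k$ has first eigenvalue $\pi^2/9>1$. With Lemma \ref{gap}, this gives
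\[
\Var F\leq\E|\nabla_\theta F|^2+18\sum_i\E(Q_i\bar F)^2
\leq\E|\nabla_\theta F|^2+36\sum_i\big\{\E(\bar F-F_i)^2+\E(Q_iF_i)^2\big\}.
\]
The set $U_i$ involves only $\theta_i$ and $\theta_{i+1}$. The Poincar\'e inequality in these two variables yields $\E(\bar F-F_i)^2\leq C\,\E[(\partial_iF)^2+(\partial_{i+1}F)^2]$. By Jensen's inequality, $\E(Q_iF_i)^2\leq C\,\E[1_{U_i}(Q_iF)^2]$. Summing over $i$ proves the lemma.
\end{proof}

\subsection{The manifold and its first eigenvalue}

We replace the jumps by connected sums, which we keep apart by means of a small extra factor.

\begin{prop}\label{manifold}
There are a closed Riemannian manifold $M$ of dimension $m+2$ with $\lambda_1(M)\geq c$, and a Borel map $\pr:M\to Y$, such that $\frac12\mu_Y\leq\pr_*\mu_M\leq2\mu_Y$ and
\begin{equation}\label{qi}
d_Y(\pr x,\pr x')\leq d_M(x,x')\leq2d_Y(\pr x,\pr x')+2\qquad(x,x'\in M).
\end{equation}
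\end{prop}

\begin{proof}
Choose a flat $2$-torus $Z$ and a point $z_e\in Z$ for each unordered pair $e$ of adjacent flags, so that the discs of radius $2$ around these points are embedded and disjoint. Let $Z_0$ be the complement of the open discs of radius $1$. It is connected and has at least $3/4$ of the area of $Z$. If $e=\{V,V'\}$ is an $i$-adjacent pair, put
\[
W_e:=\{(\theta,z)\in\T^m\times Z\mid\rho_i(\theta)^2+|z-z_e|^2<1\}.
\]
These are smooth domains with disjoint closures. For each $e=\{V,V'\}$, remove $\{V\}\times W_e$ and $\{V'\}\times W_e$ from $Y\times Z$ and identify the two boundaries by the identity. This gives a closed manifold $M$. Put $\pr(V,\theta,z):=(V,\theta)$, choosing one side on each glued boundary.

For $\varepsilon>0$ give $M$ the metric $g_\varepsilon=d\theta^2+\varepsilon^2dz^2$. It is continuous for the smooth structure defined by the normal collars of the glued boundaries. The density of $\pr_*\mu_M$ with respect to $\mu_Y$ lies between $3/4$ and $4/3$. Below, $L$ denotes constants that may depend on $m$, $q$ and $Z$, but not on $\varepsilon$.

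We first compare distances. The map $\pr$ does not increase lengths. Conversely, a chain in $Y$ can be shortened so that it visits each sheet at most once. Lift its moves inside sheets using a fixed point of $Z_0$. Each jump, and the adjustment at each end, can be carried out in the $z$-direction with length at most $L\varepsilon$. So $d_M(x,x')\leq d_Y(\pr x,\pr x')+L\varepsilon$. In particular, $M$ is connected.

We next estimate $\lambda_1$. The fibre $Z_y$ over $y\in Y$ is $Z$ minus discs of radius at most $1$ around some of the points $z_e$. Let $h$ be Lipschitz on $Z_y$, with mean $\bar h$ over $Z_0$. For every boundary circle $\Gamma$ of $Z_y$ we have, uniformly in $y$,
\begin{equation}\label{fibre}
\int_{Z_y}(h-\bar h)^2\leq L\int_{Z_y}|\nabla_zh|^2,\qquad
\int_\Gamma(h-\bar h)^2\leq L\int_{Z_y}|\nabla_zh|^2 .
\end{equation}
Indeed, the Poincar\'e and trace inequalities of $Z_0$ control $h-\bar h$ on $Z_0$ and on $\partial Z_0$. In polar coordinates around $z_e$,
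\[
s\,|h(s,\omega)-h(1,\omega)|^2\leq s\log(1/s)\int_s^1|\partial_th(t,\omega)|^2\,t\,dt,
\]
and $s\log(1/s)$ is bounded for $0<s\leq1$. This gives (\ref{fibre}).

Let $F$ be Lipschitz on $M$. We integrate against the restriction to $M$ of the uniform probability measure of $Y\times Z$, which is proportional to the volume. Put
\[
\mathcal{E}:=\int_M\big(|\nabla_\theta F|^2+\varepsilon^{-2}|\nabla_zF|^2\big),
\]
and let $F_0(y)$ be the mean of $F(y,\cdot)$ over $Z_0$. Then $\E|\nabla_\theta F_0|^2\leq2\mathcal{E}$, and (\ref{fibre}) gives $\int_M(F-F_0)^2\leq L\varepsilon^2\mathcal{E}$. If $V,V'$ are $i$-adjacent and $\theta\in U_i$, the fibres over $(V,\theta)$ and $(V',\theta)$ share a circle of radius at least $1/2$. The second inequality in (\ref{fibre}) then bounds $|F_0(V,\theta)-F_0(V',\theta)|^2$ by $L$ times the integral of $|\nabla_zF|^2$ over these two fibres. Hence
\[
\sum_i\E\big[1_{U_i}(Q_iF_0)^2\big]\leq L\varepsilon^2\mathcal{E}.
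\]
Lemma \ref{poincare} now gives $\int_M(F-\E F_0)^2\leq(C+L\varepsilon^2)\mathcal{E}$.

Fix $\varepsilon$ so that the terms $L\varepsilon$ and $L\varepsilon^2$ above are at most $1$. Finally, replace $g_\varepsilon$ by a smooth metric $g$ with $g_\varepsilon\leq g\leq(1+\delta)g_\varepsilon$. For small $\delta$ all the assertions hold.
\end{proof}

\subsection{Gaussian concentration}

Let $I\subset\{1,\dots,m-1\}$. An \emph{$I$-cell} is a subset of $Y$ obtained by fixing the subspaces $V_i$ with $i\in I$. The other indices are called \emph{free}. The \emph{width} of the cell is the largest difference between consecutive elements of $I\cup\{0,m\}$. We prove two estimates inside cells. The first concerns cells that are products of small factors.

\begin{lem}\label{narrow}
In a cell of width at most $2$, any two Borel sets $A,B$ of relative measure at least $e^{-H}$ satisfy $d_Y(A,B)^2\leq CH$.
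\end{lem}

\begin{proof}
No two free indices are consecutive. The cell is therefore a product of one factor $(V_i,\theta_i,\theta_{i+1})$ for each free $i$, and of circles for the remaining angles. A factor of the first kind consists of $q+1$ copies of $\T^2$ glued along the disc $\rho_i\leq1$. Running paths in all the factors simultaneously at constant speeds shows that $d_Y^2$ is at most the sum of the squared distances in the factors. Each factor has diameter at most $9$.

We claim that each factor is the image of a product of exponential measures under a measure preserving $C$-Lipschitz map. The squared distance in the factor is then at most
\[
C\min\{1,|\xi-\xi'|^2\}\leq C\sum_k\min\{1,(\xi_k-\xi'_k)^2\},
\]
and the lemma follows from Lemma \ref{maurey}.

For a circle, use $\xi\mapsto6e^{-\xi}$. For the other factors, take independent exponential variables $\xi_*$ and $\xi_{v,n}$, where $v$ runs over the $q+1$ values of $V_i$ and $1\leq n\leq25$. Let $(v,n)$ be the label of the largest $\xi_{v,n}$, and let $t$ be its excess over the second largest. The label is uniform, and $t$ is an independent exponential variable. Put
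\[
r:=\tfrac15e^{-t/2}\ \text{ if }n=1,\qquad r:=\big(1-\tfrac{24}{25}e^{-t}\big)^{1/2}\ \text{ if }n>1.
\]
Then $r^2$ is uniform on $[0,1]$ and independent of $v$. Let $\omega:[0,1]\to\partial[-1,1]^2$ be a parametrization of constant speed, and set
\[
V_i:=v,\qquad(\theta_i,\theta_{i+1}):=(0,3)+3r\,\omega(e^{-\xi_*}).
\]
This point is uniformly distributed in the factor. The map is $C$-Lipschitz on each of the convex regions where the label is constant. Where the label changes we have $t=0$, so $r=1/5$ and $\rho_i\leq3\sqrt2/5<1$. The possible values there are at distance zero from each other. Hence the map is $C$-Lipschitz along every segment.
\end{proof}

The second estimate rests on the fact that revealing the first line of a flag has little effect on a Lipschitz function, however long the flag is.

\begin{lem}\label{increment}
Let $F$ be a function on the complete flags of $\Fq^d$ which is $1$-Lipschitz for $\ell$. Put $\delta:=\E[F\mid V_1]-\E F$. Then $\E\,q^{|\delta|/4}\leq q^{C}$.
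\end{lem}

\begin{proof}
For a line $x$ and $1\leq k\leq d$, put $\varphi_k(x):=\E[F\mid x\subset V_k]$. Thus $\delta=\varphi_1-\varphi_d$, evaluated at a uniform line.

Say that $x$ has position $k$ in $V$ if $x\subset V_k$ and $x\not\subset V_{k-1}$. Replacing $V_k$ by $V_{k-1}+x$ is a $q$-to-one map from the flags with position $k+1$ onto those with position $k$. It moves each flag by distance $1$. So the means of $F$ at consecutive positions differ by at most $1$, and
\begin{equation}\label{pos}
|\varphi_1-\varphi_k|\leq k-1.
\end{equation}

For $k<d$ put $g_k:=\E[F\mid V_k,V_{k+1}]-\E[F\mid V_{k+1}]$. Given $V_{k+1}$, the parts of the flag below and above it are independent, and the lower part ranges over a set of diameter $k(k+1)/2\leq k^2$. Hence $|g_k|\leq k^2$, and $\E g_k=0$. The law of $V_{k+1}$ is the same under the conditions $x\subset V_k$ and $x\subset V_{k+1}$. Therefore
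\[
\varphi_k(x)-\varphi_{k+1}(x)=\E\big[\,\E[g_k\mid V_k]\ \big|\ x\subset V_k\big].
\]
Lemma \ref{angle} gives $\|\varphi_k-\varphi_{k+1}\|_2\leq k^2q^{-(k-1)/2}$. Summing over $k\geq n$, we get $\|\varphi_n-\varphi_d\|_2\leq Cq^{-(n-1)/4}$ for $1\leq n\leq d$. By (\ref{pos}) and Chebyshev's inequality,
\[
\Prob(|\delta|\geq n)\leq\Prob(|\varphi_n-\varphi_d|\geq1)\leq Cq^{-(n-1)/2}.
\]
Also $|\delta|<d$ by (\ref{pos}). It follows that
\[
\E\,q^{|\delta|/4}\leq q^{1/4}+C\sum_{n\geq1}q^{(n+1)/4}q^{-(n-1)/2}\leq Cq^{1/2}.
\]
Since $q\geq2$, this is at most a universal power of $q$.
\end{proof}

\begin{lem}\label{wide}
In a cell of width $b$, any two Borel sets $A,B$ of relative measure at least $e^{-H}$ satisfy
\[
d_Y(A,B)^2\leq Cb\Big(m+\frac{H}{\log q}\Big).
\]
\end{lem}

\begin{proof}
For a flag $V$ of the cell, let $F(V)$ be the gallery distance to the set of flags occurring in $A$. Reveal the free subspaces in increasing order. Just before $V_i$ is revealed, the flag between $V_{i-1}$ and the next fixed subspace (or $\Fq^m$) is a uniform complete flag of the quotient. It is independent of the part above. After averaging over that part, Lemma \ref{increment} applies to the martingale increment of $F$. There are fewer than $m$ increments, so
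\[
\E\,q^{|F-\E F|/4}\leq q^{Cm}.
\]
Thus each of $A$ and $B$ contains a point at which $|F-\E F|\leq C(m+H/\log q)$. Since $F=0$ on $A$, there are $(V,\theta)\in A$ and $(V',\theta')\in B$ with
\[
\ell(V,V')\leq C(m+H/\log q).
\]

The permutation $w$ of (\ref{basis}) preserves blocks of length at most $b$. Odd-even transposition sorting \cite[Section 5.3.4]{Knu} therefore joins $V$ to $V'$ in at most $b+1$ rounds. In each round it changes the subspaces $V_i$ for a set of pairwise non-consecutive indices $i$. Each change removes an inversion, so if round $s$ makes $n_s$ changes, then $\sum_sn_s=\ell(V,V')$.

To perform round $s$ in $Y$, move the $n_s$ relevant pairs $(\theta_i,\theta_{i+1})$ to $(0,3)$ and then jump. This has length at most $3\sqrt{2n_s}$. At the end, move the angles to $\theta'$. By the Cauchy--Schwarz inequality,
\[
d_Y((V,\theta),(V',\theta'))\leq3\sqrt{2(b+1)\ell(V,V')}+3\sqrt m.\qedhere
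\]
\end{proof}

We now pass from cells to the whole space. Put
\[
\sigma^2:=1+\frac{m}{\log q}.
\]

\begin{prop}\label{gauss}
If $H\geq\sigma^2$, then any two Borel sets $A,B\subset Y$ of measure at least $e^{-H}$ satisfy $d_Y(A,B)\leq C\sigma\sqrt H$.
\end{prop}

\begin{proof}
Put $\varepsilon:=e^{-H}$, and let $j$ be the least positive integer with $mq^{-j/2}<\varepsilon^2/8$. Let $I$ and $J$ be the sets of odd and of even multiples of $j$ in $\{1,\dots,m-1\}$. The $I$-cells and the $J$-cells have width at most $\min\{2j,m\}$.

We claim that, in any of these cells, two sets of relative measure at least $\varepsilon^2/16$ are at distance less than $D:=C\sigma\sqrt H$. Note that $\varepsilon^2/16\geq e^{-5H}$. For $j=1$ the claim follows from Lemma \ref{narrow}. For $j\geq2$, the minimality of $j$ gives
\begin{equation}\label{minimal}
(j-1)\log q\leq4H+2\log(8m).
\end{equation}
Since $H\geq\sigma^2$ and $\log(8m)\leq3\sqrt m$, we get $m\leq H\log q\leq4H^2+6H\sqrt m$. Hence $\sqrt m\leq7H$, and (\ref{minimal}) yields $j\leq Ch$, where $h:=H/\log q$. Lemma \ref{wide} bounds the squared distance by
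\[
C\min\{h,m\}(m+h)\leq2Cmh\leq2C\sigma^2H.
\]
This proves the claim.

Let $A^*$ be the union of the $I$-cells in which $A$ has relative measure at least $\varepsilon/2$. Define $B^*$ in the same way from $B$ and the $J$-cells. Both sets have measure at least $\varepsilon/2$. By Lemma \ref{interlace},
\[
\mu_Y(A^*\cap B^*)\geq\varepsilon^2/4-mq^{-j/2}>\varepsilon^2/8.
\]
By the claim, the points of $A^*$ at distance at least $D$ from $A$ have measure at most $\varepsilon^2/16$. The same holds for $B^*$ and $B$. So some point of $A^*\cap B^*$ is within $D$ of both $A$ and $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $m\leq8$. Let $M$ be the unit circle, and let $f$ be the distance from a point, regarded as a map onto a geodesic segment of $N$. Then (\ref{spread}) holds with $R=\pi/4$. Moreover $\lambda_1(M)=1$, $\alpha_M\leq1/2$, and $\alpha_M(r)=0$ for $r>\pi$. So (1) and (2) hold if $c$ is small.

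Now let $m\geq9$. Take $q$ from Lemma \ref{embed} and $M$ from Proposition \ref{manifold}. Put $f:=f_0\circ\pr:M\to T$ and $R:=\frac12\lfloor m/4\rfloor^{3/2}$. The map $f$ is $1$-Lipschitz by (\ref{qi}). By Lemma \ref{far}, a Borel subset of $T$ in which all distances are less than $2R$ has $f_*\mu_M$-measure at most $1/2$. Since $R^2\asymp m^3$ and $\lambda_1(M)\geq c$, we have (1).

Let $H\geq1$, and let $A,B\subset M$ be closed sets of measure at least $e^{-H}$. If $H\leq\sigma^2$, then (\ref{GM}) and Lemma \ref{sets}(1) give $d_M(A,B)\leq CH\leq C\sigma\sqrt H$. If $H>\sigma^2$, apply Proposition \ref{gauss} to the closures of $\pr(A)$ and $\pr(B)$, which have measure at least $e^{-H-1}$. With (\ref{qi}) this again gives $d_M(A,B)\leq C\sigma\sqrt H$. By Lemma \ref{sets}(2), $\alpha_M(r)\leq e^{-cr^2/\sigma^2}$. This proves (2), because
\[
\frac{m^3}{\sigma^2}=\frac{m^2}{1/m+1/\log q}\geq\frac12m^2\min\{m,\log q\}\geq\frac14G(N)^2 .
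\]

Finally, rescale $M$, $f(M)$ and $R$ by a common small factor. This preserves (1) and (2), and Lemma \ref{embed} places $f(M)$ isometrically in $N$. All distances in an open ball of radius $R$ are less than $2R$, so (\ref{spread}) holds.
\end{proof}

\section{Proof of the upper bounds}

As in \cite{Fun}, we begin with Gromov's reduction to the tangent cone \cite{CAT}. For singular targets see also \cite{IN}.

\begin{lem}\label{tangent}
Let $f:X\to N$ be $1$-Lipschitz with finite second moment, and put $o:=\E(f)$. The map $g:=\log_o\circ f:X\to T_oN$ is $1$-Lipschitz, and
\[
\rad(f)^2\leq\iint d(g(x),g(x'))^2\,d\mu_X(x)\,d\mu_X(x').
\]
\end{lem}

\begin{proof}
In a CAT(0) space the map $\log_o$ is $1$-Lipschitz and preserves the distance from $o$. The first variation formula and the minimality of $o$ give $\int\langle g,v\rangle\,d\mu_X\leq0$ for all $v\in T_oN$. Hence $\int d(g,v)^2d\mu_X\geq\int|g|^2d\mu_X=\rad(f)^2$. Put $v=g(x')$ and integrate.
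\end{proof}

Embeddings of such tangent cones in Hilbert space were used in \cite{IKN}. We need a version with only $m$ coordinates.

\begin{lem}\label{signs}
There is a random map $u:T_oN\to\R^m$, with $1$-Lipschitz coordinates, such that $d(x,y)^2\leq16m^2\,\E|u(x)-u(y)|^2$ for all $x,y\in T_oN$.
\end{lem}

\begin{proof}
We keep the coordinates of the factor $\R^{m-k}$ and treat $C(\Delta)$. Let $\alpha_1,\dots,\alpha_k$ be the unit simple roots of its Weyl group. The least eigenvalue of their Gram matrix is $1-\cos(\pi/h)$, where $h$ is the largest Coxeter number of an irreducible factor \cite{BLM}. The list of Weyl groups shows that $h\leq4m$. So this eigenvalue is at least $2/h^2\geq1/(8m^2)$, and
\begin{equation}\label{gram}
|z|^2\leq8m^2\sum_i\langle\alpha_i,z\rangle^2\qquad(z\in\R^k).
\end{equation}

Suppose that $x$ lies in the cone over a chamber whose vertex of type $i$ is $v_i$. Put $\Phi_{v_i}(x):=\langle\alpha_i,x\rangle\geq0$, and $\Phi_v(x):=0$ for the other vertices $v$ of $\Delta$. This does not depend on the chamber. Given $x$ and $y$, there is a point $z$ with $\Phi_v(z)=\min\{\Phi_v(x),\Phi_v(y)\}$ for all $v$. It shares a chamber with $x$ and a chamber with $y$. By (\ref{gram}),
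\[
d(x,y)\leq\sqrt8\,m\big(|\Phi(x)-\Phi(z)|+|\Phi(y)-\Phi(z)|\big)\leq4m\,|\Phi(x)-\Phi(y)|.
\]
Choose independent uniform signs $\epsilon_v$, and put $u_i:=\sum_v\epsilon_v\Phi_v$, summing over the vertices of type $i$. On the cone over each chamber, $u_i=\pm\langle\alpha_i,\cdot\rangle$. Hence $u_i$ is $1$-Lipschitz. Also $\E|u(x)-u(y)|^2=|\Phi(x)-\Phi(y)|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The set where $d_N(f,\E(f))\leq\sqrt2\rad(f)$ has measure at least $1/2$. This gives (\ref{tail}).

Let $\varphi:X\to\R$ be $1$-Lipschitz with median $m_\varphi$. Under (\ref{conc}) we have
\begin{equation}\label{median}
\mu_X(|\varphi-m_\varphi|\geq r)\leq2C_Xe^{-c_Xr^p},\qquad\int(\varphi-m_\varphi)^2d\mu_X\leq Kc_X^{-2/p}.
\end{equation}
In particular $f$ has finite second moment. Let $g$ be as in Lemma \ref{tangent}, and apply (\ref{median}) to the $m$ coordinates of $u\circ g$. This gives $\rad(f)^2\leq Km^3c_X^{-2/p}$ for $p=1,2$. We obtain (1), and also (2) when $\log q_N\geq m$.

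For the rest of (2), we count the chambers of $\Delta$. The longest element of its Weyl group has length at most $2m^2$, and every element is a reduced subword of a fixed reduced word for it. Hence $\Delta$ has at most $(1+q_N)^{2m^2}\leq q_N^{4m^2}$ chambers. So $T_oN$ contains a closed convex set $S$, isometric to a convex cone in $\R^m$, with $g_*\mu_X(S)\geq q_N^{-4m^2}$. By (\ref{median}), a median of $d(g,S)$ is at most $Km\sqrt{(\log q_N)/c_X}$, and
\[
\int d(g,S)^2\,d\mu_X\leq Km^2(\log q_N)/c_X .
\]
The nearest point projection $P:T_oN\to S$ is $1$-Lipschitz. Applying (\ref{median}) to the coordinates of $P\circ g$ gives $\iint|Pg(x)-Pg(x')|^2\leq Km/c_X$. The triangle inequality and Lemma \ref{tangent} finish (2).

For (3) we use a semigroup form of the Maurey--Pisier argument \cite{Pis}, with the heat flow transport that appears in \cite{KM}. Let $\tau:N\to\R^m$ be the type-preserving folding onto one chamber, and put $u:=\tau\circ f$. The map $\tau$ is $1$-Lipschitz and is isometric on each chamber. It preserves the length of every Lipschitz curve, as one sees by comparing metric derivatives at density points of the set of times spent in a chamber.

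Let $p_t(x,y)$ be the heat kernel of $X$ with respect to $\mu_X$, and let $\mathsf{P}_t$ be the heat semigroup. Put $I(t):=\kappa/(e^{2\kappa t}-1)$. The reverse Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} states that
\[
|\nabla \mathsf{P}_th|^2\leq I(t)\big(\mathsf{P}_t(h^2)-(\mathsf{P}_th)^2\big).
\]
For $v\in T_yX$, apply it at $y$ to $h(x)=\langle v,\nabla_y\log p_t(x,y)\rangle$. The result is
\begin{equation}\label{fisher}
\int_X\langle v,\nabla_y\log p_t(x,y)\rangle^2\,p_t(x,y)\,d\mu_X(x)\leq I(t)|v|^2 .
\end{equation}
Fix $0<s<s'$. Choose $(x,y_s)$ with density $p_s$, and solve $\dot y_t=-\nabla_y\log p_t(x,y_t)$. By the continuity equation, $(x,y_t)$ has density $p_t$. In particular $y_t$ has law $\mu_X$, so almost surely $u$ is differentiable at $y_t$ for almost every $t$. Applying (\ref{fisher}) to the gradients of the $m$ coordinates of $u$, we obtain
\[
\|d_N(f(y_s),f(y_{s'}))\|_{2}\leq\int_s^{s'}\|du(\dot y_t)\|_2\,dt\leq\int_0^\infty\sqrt{mI(t)}\,dt=\frac\pi2\sqrt{\frac m\kappa}.
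\]
As $s\to0$ we have $d_X(x,y_s)\to0$ in $L^2$. As $s'\to\infty$ we have $p_{s'}\to1$ uniformly. Therefore $\rad(f)^2\leq\iint d_N(f(x),f(y))^2\leq\pi^2m/(4\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{three}]
The upper bounds follow from Theorem \ref{upper} and (\ref{GM}). The map of Theorem \ref{main} has $\rad(f)\geq R/\sqrt2$, which gives the first two lower bounds. For the third, project the unit sphere $\mathbb{S}^{m+1}$ orthogonally to $\R^m$, regarded as an apartment. Then $\ric=m$ and $\rad(f)^2=m/(m+2)$.
\end{proof}

\section{Applications and remarks}

The same manifold also settles the exponents between $1$ and $2$ for $SL_{m+1}$ over a fixed local field.

\begin{cor}\label{allp}
Let $N$ be the building of $SL_{m+1}$ over a non-Archimedean local field with residue field $\Fq$, and let $1\leq p\leq2$. Let $\mathcal{R}_p$ be the supremum of $c_X^{1/p}\rad(f)$ over all $1$-Lipschitz maps $f:X\to N$, where $X$ satisfies $(\ref{conc})$ with $C_X=1$. Then
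\[
c\,m^{1/2+1/p}\leq\mathcal{R}_p\leq C\,m^{1/2+1/p}(\log q)^{1/p}.
\]
\end{cor}

\begin{proof}
By (\ref{GM}), the manifold of Theorem \ref{main} satisfies
\[
-\log\alpha_M(r)\geq c\max\{m^{3/2}r/R,\ m^2r^2/R^2\}\geq c\,m^{1+p/2}(r/R)^p .
\]
The last step is a geometric mean with weights $2-p$ and $p-1$. This gives the lower bound.

For any $o\in N$, the space $T_oN\times\R$ is a product of cones $T(\Fq^{d_s})$ with $\sum_sd_s=m+1$. For a non-zero vector $v\in\Fq^{d_s}$, let $\beta_v$ be evaluation at $v$ on the corresponding factor. There are at most $q^{m+1}$ such functions. Each is a coordinate function on the cone over every chamber, so it is $1$-Lipschitz. By (\ref{dT}),
\[
d(x,y)^2\leq(m+1)\max_v|\beta_v(x)-\beta_v(y)|^2 .
\]
Apply the tail bound in (\ref{median}) to the functions $\beta_v\circ g$ and take a union bound. Lemma \ref{tangent} then gives $\rad(f)^2\leq Cm\,(m\log q)^{2/p}c_X^{-2/p}$.
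\end{proof}

For $1<p<2$ we have not determined the optimal dependence on $q$.

\begin{rem}
The symmetric space of $SL_{m+1}(\R)$ has dimension $m(m+3)/2$. By Gromov's inequality, $1$-Lipschitz maps into it satisfy $\rad(f)\leq Cm/\sqrt{\lambda_1(M)}$. For large $m$, the building of $SL_{m+1}(\mathbb{Q}_2)$ thus admits less concentrated maps than its real counterpart, although its dimension is only $m$.
\end{rem}

\begin{rem}
Let us compare our results with the Poincar\'e inequalities of \cite{NS,IKN}. Such inequalities bound the variance of a map by its energy. A lower bound for their constants does not by itself give Theorem \ref{main}(1), where the map must also spread its energy over about $m$ directions to remain $1$-Lipschitz. Nor do they involve the Gaussian constant of the source, through which the thickness enters our answer.

In the other direction, Theorem \ref{main} shows that the order $m$ of the distortion in Lemma \ref{signs} is optimal, even for Hilbert space. Suppose that a map $\iota$ from $T(\Fq^m)$ to a Hilbert space satisfies $d_T(x,y)/D\leq|\iota(x)-\iota(y)|\leq d_T(x,y)$. For our map $f:M\to T$, the differential of $\iota\circ f$ has rank at most $m$ almost everywhere. The Poincar\'e inequality of $M$ then gives $m^3/D^2\leq Cm$, so $D\geq cm$. The author recalls the explicit distortion bound in \cite[Section 4]{IKN} as being of order $\sqrt m$, but has not rechecked it. A bound of that order cannot hold for large $m$. The fixed point theorem of \cite{IKN} needs only some bound in terms of $m$, and our proofs do not use that constant.
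\end{rem}

\end{document}
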